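# Abs-Normal NLPs and MPCCs: The Weakest Persistent Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hegerhorst-Schultchen, Kirches and Steinbach proved that the kink qualifications LIKQ and IDKQ of an abs-normal NLP are equivalent to MPCC-LICQ and MPCC-MFCQ for its counterpart MPCC. We extend both equivalences to conditions that are weakest possible among those that survive $C^1$-small perturbations. The first condition is strictly weaker than IDKQ and, unlike IDKQ, is preserved by absolute value slacks. It characterizes the persistence of every regularity property between an error bound and weak stationarity of local minimizers. The second is strictly weaker than LIKQ. If there are no more equations than variables, it holds exactly when nearby local minimizers of all nearby problems are strongly stationary. It also yields no-gap second order conditions, identical for both problem classes, without strict complementarity or unique multipliers.

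## 1 Introduction

Optimization problems built from smooth functions and finitely many absolute values can be written in the abs-normal form of Griewank [7]:

$$
\min_{t,z}\ f(t,|z|)\quad\text{s.t.}\quad c_E(t,|z|)=0,\quad c_I(t,|z|)\ge 0,\quad c_Z(t,|z|)=z. \tag{I-NLP}
$$

Here $t\in\mathbb R^n$ and $z\in\mathbb R^s$. The functions $f$ and $c=(c_E,c_I,c_Z)$ are $C^1$ in their arguments $(t,\zeta)$, and $c$ has $m=m_1+m_2+s$ components. The matrix $\partial_2c_Z$ is strictly lower triangular, so the last equation defines a locally Lipschitz function $z(t)$. We write $g(t)=c_E(t,|z(t)|)$ and $h(t)=c_I(t,|z(t)|)$. As in [8], the objective may depend on $|z|$.

Throughout, $(t^*,z^*)$ is a feasible point with signature $\sigma^*=\operatorname{sign}z^*$, active switching set $\alpha=\{i:z_i^*=0\}$ and active inequality set $\mathcal A$. Derivatives without arguments are taken at this point.

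The classical constraint qualifications continue to hold when the point and the data are slightly changed. Our subject is how far they can be weakened without losing this feature.

**Definition 1.1 (Persistence).** A *system* consists of constraint functions and a feasible point. Two systems of equal dimensions are *$\varepsilon$-close* if their points, and the values and first derivatives of their constraint functions at these points, differ by at most $\varepsilon$. A property *holds persistently* at a system if, for some $\varepsilon>0$, all $\varepsilon$-close systems have it. A condition is *persistent* if it holds persistently wherever it holds.

An abs-normal NLP is perturbed within the class of abs-normal NLPs. In an MPCC, the smooth constraints may be perturbed arbitrarily.

**Remark 1.2.** For local properties it is equivalent to consider nearby feasible points of data that are $C^1$-close to $c$ on a fixed small box. Such systems are clearly close in the above sense. Conversely, let $\tilde c$ belong to a close system, and let $p$ be the first order Taylor polynomial of $\tilde c-c$ at its point. Let $\chi$ be a cut-off function of radius $\varrho$ that equals one near that point and has $\chi'=O(1/\varrho)$. Then $c+p+\chi(\tilde c-c-p)$ agrees locally with $\tilde c$, and its last term tends to zero in $C^1$ as $\varrho\to0$. To retain triangularity, use for $(c_Z)_k$ a cut-off depending only on $(t,\zeta_1,\dots,\zeta_{k-1})$.

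### Literature

The linear independence kink qualification (LIKQ) is due to Griewank and Walther [8]. It was carried over to constrained problems in [11] and shown to be generic in [1].

Our starting point is the paper [9] of Hegerhorst-Schultchen, Kirches and Steinbach. It identifies LIKQ with MPCC-LICQ and the interior direction kink qualification (IDKQ) with MPCC-MFCQ, and shows that absolute value slacks preserve only the former. It also identifies kink stationarity with strong (S-) stationarity, and matches the second order conditions under LIKQ and strict complementarity. The sequel [10] treats conditions of Abadie and Guignard type.

For MPCCs, several conditions other than MPCC-LICQ are known to imply S-stationarity of minimizers. They include MPCC-SMFCQ [14], partial MPEC-LICQ together with an Abadie condition [15], and the standard Guignard condition [4]. The use of sign conditions on singular multipliers goes back to Pang and Fukushima [13] and was refined by Benko and Gfrerer [2].

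Gfrerer [5, 6] developed first order criteria for error bounds. His second order necessary conditions [6] use directional M-multipliers, and the known passage to S-multipliers relies on linear independence or nondegeneracy assumptions [3, 6, 12].

### Contributions

We introduce the *persistent kink qualification* (PKQ), the *strong persistent kink qualification* (SPKQ), and their MPCC counterparts. They satisfy

$$
\text{LIKQ}\Rightarrow\text{IDKQ}\Rightarrow\text{PKQ},\qquad \text{LIKQ}\Rightarrow\text{SPKQ}\Rightarrow\text{PKQ},
$$

and no arrow can be reversed. The main results are as follows, with $m_1\le n$ in the last two.

1. PKQ and its counterpart are equivalent across all four formulations of [9]. In each of them, PKQ is necessary and sufficient for the persistence of an error bound, of Abadie's condition, and of weak stationarity of minimizers (Theorems 4.2 and 5.2).
2. SPKQ is equivalent to its counterpart. It is necessary and sufficient for persistent kink stationarity, or S-stationarity, of minimizers (Theorems 4.3 and 5.3).
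3. Under SPKQ, the S-multipliers give necessary second order conditions and characterize quadratic growth (Theorem 5.6).

The error bound in the first item is a special case of Gfrerer's criterion [6]. The new point there is necessity, which holds even for the structured perturbations of an abs-normal NLP. Our claims of optimality concern persistent conditions. Others, such as constant rank or Guignard conditions, may hold where PKQ fails.

### Structure

Section 2 defines the kink qualifications and examines slacks. Section 3 treats their MPCC versions, and Section 4 proves the equivalences. Section 5 contains the optimality conditions and shows that the qualifications cannot be weakened. Section 6 concludes.

## 2 Abs-Normal NLPs

### 2.1 Kink Qualifications for the General Problem

We need the Jacobians for all signatures and active sets that can occur in close systems.

**Definition 2.1 (Patterns and Jacobians).** A *pattern* is a pair $(\sigma,B)$ with $B\subseteq\mathcal A$, $\sigma\in\{-1,0,1\}^s$ and $\sigma_i=\sigma_i^*$ for $i\notin\alpha$. Put $\Sigma=\operatorname{diag}\sigma$ and $\alpha(\sigma)=\{i:\sigma_i=0\}$. The rows of $c_E$, $c_B=(c_I)_B$ and $(c_Z)_{\alpha(\sigma)}$ are called *tight*. For $p=(p_E,p_I,p_Z)\in\mathbb R^m$ let

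$$
\hat p=(I-\partial_2c_Z\Sigma)^{-1}p_Z,\qquad
Wp=\bigl(p_E+\partial_2c_E\Sigma\hat p,\ \ p_B+\partial_2c_B\Sigma\hat p,\ \ \hat p_{\alpha(\sigma)}\bigr).
$$

We set $J=J(\sigma,B)=W\partial_1c$, and $b^i=W\partial_2c\,e_i$ for $i\in\alpha(\sigma)$.

The matrix $J(\sigma^*,\mathcal A)$ is the Jacobian $J_{\rm abs}$ of [9]. LIKQ means that it has full row rank. IDKQ means that its equality and switching rows are independent and have a common null vector on which all its inequality rows are positive.

**Definition 2.2 (Singular and Abnormal Multipliers).** For $\lambda=(\lambda_E,\lambda_I,\lambda_Z)$ put $\bar\lambda=(\lambda_E,-\lambda_I,\lambda_Z)$, $\ell_\lambda=\bar\lambda^Tc$ and $q=(\partial_2\ell_\lambda)^T$. A vector $\lambda\ne0$ is *singular* for $(\sigma,B)$ if

$$
\partial_1\ell_\lambda=0,\qquad (\lambda_I)_j=0\ \ (j\notin B),\qquad q_i=\sigma_i(\lambda_Z)_i\ \ (i\notin\alpha(\sigma)).
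$$

It is *abnormal* if, in addition, $\lambda_I\ge0$ and $q_i\ge|(\lambda_Z)_i|$ for $i\in\alpha(\sigma)$.

**Lemma 2.3.** *Fix a pattern.*

(i) *Let $\delta\zeta=\Sigma\delta z+\eta$ with $\eta$ supported in $\alpha(\sigma)$, and let $\delta z=\partial_1c_Z\delta t+\partial_2c_Z\delta\zeta$. Then the tight rows of $\partial_1c\,\delta t+\partial_2c\,\delta\zeta$ equal $J\delta t+\sum_i\eta_ib^i$.*

(ii) *The entry of $b^i$ in the row of $z_i$ is zero. Adding a matrix $\Delta$ to the tight rows of $\partial_1c$ adds $\Delta$ to $J$ and leaves all $b^i$ unchanged.*

(iii) *Restricting $\bar\lambda$ to the tight rows maps the singular multipliers bijectively onto the vectors $\nu\ne0$ with $\nu^TJ=0$. Moreover, $q_i=\nu^Tb^i$ for $i\in\alpha(\sigma)$.*

*Proof.* (i) Apply $W$ to $p=\partial_1c\,\delta t+\partial_2c\,\eta$, for which $\hat p=\delta z$.

(ii) The entry in question lies on the diagonal of the strictly lower triangular matrix $(I-\partial_2c_Z\Sigma)^{-1}\partial_2c_Z$. The map $W$ does not depend on $\partial_1c$. If $p$ is supported in the tight rows, then $\Sigma p_Z=0$ and $\hat p=p_Z$, so $Wp$ is the tight part of $p$.

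(iii) Let $\nu_Z$ be the switching part of $\nu$, padded with zeros. The equation $\bar\lambda=W^T\nu$ says that $\bar\lambda$ agrees with $\nu$ in the rows of $c_E$ and $c_B$, vanishes in the other inequality rows, and satisfies $\lambda_Z=\Sigma q+\nu_Z$. Equivalently, $\nu$ is the tight part of $\bar\lambda$ and the last two conditions for singularity hold. In that case $\partial_1\ell_\lambda=\nu^TJ$ and $q_i=\nu^Tb^i$. ∎

**Definition 2.4 (PKQ).** The *persistent kink qualification* holds if $J(\sigma,B)$ has full column rank for every pattern that has an abnormal multiplier.

**Definition 2.5 (SPKQ).** The *strong persistent kink qualification* holds if PKQ holds and, for every pattern with at most $n+1$ tight rows, every singular multiplier satisfies

$$
|q_i|>|(\lambda_Z)_i|\qquad\text{for all }i\in\alpha(\sigma). \tag{1}
$$

If $\alpha(\sigma)\neq\emptyset$, then (1) forces the singular multipliers of the pattern to lie on one line. Both conditions can therefore be checked by finitely many rank computations and linear programs.

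A singular multiplier of any pattern is singular for $(\sigma^*,\mathcal A)$. By Lemma 2.3(iii), LIKQ excludes all such multipliers, and IDKQ excludes those with $\lambda_I\ge0$. Hence LIKQ implies SPKQ, and IDKQ implies PKQ.

**Example 2.6 (The Implications Are Strict).** In each case $t^*=0$.

(a) Consider $|t_1|=\dots=|t_n|$ with $n\ge2$, written as $n-1$ equations with $z=t$. The singular multipliers have $\lambda_Z=0$. They correspond to the vectors $q\ne0$ supported in $\alpha(\sigma)$ with $\sum_iq_i=0$, so none is abnormal. At most $n+1$ tight rows means $|\alpha(\sigma)|\le2$, and then (1) holds. Thus SPKQ holds. However, $J_{\rm abs}$ has $2n-1$ rows and rank $n$, so LIKQ and IDKQ fail.

(b) The constraints $t_1+t_2-|z|=0$, $4t_1-t_3\ge0$, $4t_2-t_3\ge0$, $z=t_1-t_2$ from [9, 14] satisfy IDKQ, hence PKQ. The multiplier $\lambda_E=0$, $\lambda_I=(1,-1)$, $\lambda_Z=4$ violates (1), so SPKQ fails.

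(c) Consider $t\ge0$, $|z|\ge0$, $z=t\in\mathbb R$. Every row of every $J(\sigma,B)$ is nonzero, so PKQ holds. The pattern $(-1,\{1,2\})$ has an abnormal multiplier. Hence PKQ is also strictly weaker than the absence of abnormal multipliers for all patterns, which corresponds to the condition NNAMCQ in [15].

### 2.2 Kink Qualifications with Inequality Slacks

The slack reformulation of [9, 11] is

$$
\min\ f(t,|z|)\quad\text{s.t.}\quad c_E(t,|z|)=0,\quad c_I(t,|z|)-|z^w|=0,\quad c_Z(t,|z|)=z,\quad w=z^w. \tag{E-NLP}
$$

It is an abs-normal NLP in the variables $(t,w)$. We consider it at $(t^*,w^*)$ for any $w^*$ with $|w^*|=h(t^*)$.

**Theorem 2.7.** *PKQ holds for (I-NLP) if and only if it holds for (E-NLP). SPKQ holds for (E-NLP) if and only if it holds for (I-NLP) and all multipliers in Definition 2.5 also satisfy $(\lambda_I)_j\ne0$ for every $j\in B$.*

*Proof.* A pattern of (E-NLP) is a signature $(\sigma,\sigma^w)$. It determines the pattern $(\sigma,B)$ of (I-NLP) with $B=\{j:\sigma^w_j=0\}$, and every pattern arises in this way.

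Give $c_I-|z^w|$ the multiplier $-\lambda_I$ and the new switching equations the multiplier $\lambda^w$. For a singular multiplier, differentiation with respect to $w$ gives $\lambda^w=0$. The new components of $q$ equal $\lambda_I$. Hence the two patterns have the same singular and the same abnormal multipliers.

The Jacobian of (E-NLP) has $m_2$ more rows and $m_2$ more columns than $J(\sigma,B)$. Its null vectors are the pairs $(\delta t,\delta w)$ with $J(\sigma,B)\delta t=0$ and $\delta w_B=0$, where each remaining $\delta w_j$ is determined by $\delta t$. This proves the first claim. For a new switching variable $z^w_j$ with $j\in B$, inequality (1) reads $|(\lambda_I)_j|>0$. This proves the second. ∎

The extra requirement is not automatic. The system $t_1\ge0$, $t_1\ge0$, $t_2\ge0$ in $\mathbb R^2$ satisfies SPKQ and has the singular multiplier $(1,-1,0)$.

## 3 Counterpart MPCCs

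### 3.1 MPCC Constraint Qualifications

The counterpart problems (I-MPCC) and (E-MPCC) of [9] result from (I-NLP) and (E-NLP) by substituting $z=u-v$ and $|z|=u+v$ with $0\le u\perp v\ge0$, for all switching variables. We record the values of the inequality constraints in a vector $r$. With $y=(t,u,v,r)$, problem (I-MPCC) becomes

$$
\min\ \varphi(y)\quad\text{s.t.}\quad F(y)=0,\quad y\in D:=\{y:\ 0\le u\perp v\ge0,\ r\ge0\}, \tag{P}
$$

where $\varphi=f(t,u+v)$ and $F=(c_E,\ r-c_I,\ c_Z-u+v)$, with $c$ evaluated at $(t,u+v)$.

Perturbations of (I-MPCC) also have the form (P). In this section $F$ is therefore an arbitrary $C^1$ map into $\mathbb R^m$. Let $\mathcal F$ be the feasible set, $y^*\in\mathcal F$ and $K=F'(y^*)$. Subscripts on $K$ select columns.

**Definition 3.1 (Index Sets and Cones).** For $y\in D$, let $S(y)$ consist of all $t$-coordinates and the positive coordinates of $(u,v,r)$. Put $S^*=S(y^*)$. A set of coordinates $S\supseteq S^*$ is *admissible* if it contains no pair $\{u_i,v_i\}$. For admissible $S$, let $S^+$ be the set of $k\notin S$ such that $S\cup\{k\}$ is admissible, and define

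$$
\begin{aligned}
C_S&=\{d:\ d_k\ge0\ (k\in S^+),\ \ d_k=0\ (k\notin S\cup S^+)\},\\
D_S&=\{d\in C_S:\ d_{u_i}d_{v_i}=0\text{ for all }i\}.
\end{aligned}
$$

The *linearized cone* is $L=D_{S^*}\cap\ker K$, and the *relaxed cone* is $R=C_{S^*}\cap\ker K$.

Near a point $y$ with $S(y)=S$, the set $D$ coincides with $y+D_S$. We call $\lambda\neq0$ *singular* for $S$ if $\lambda^TK_S=0$, and *abnormal* if also $\lambda^TK_{S^+}\ge0$.

**Definition 3.2 (MPCC-PCQ and MPCC-SPCQ).** *MPCC-PCQ* holds if $K_S$ has full column rank for every admissible $S$ that has an abnormal multiplier. A *mixed matrix* is a matrix

$$
\bigl[\,K_S,\ \ (\theta_iK_{u_i}+(1-\theta_i)K_{v_i})_{i\in\Gamma}\,\bigr],
$$

where $S$ is admissible, $\Gamma\ne\emptyset$, $u_i,v_i\notin S$ for $i\in\Gamma$, and $\theta\in[0,1]^\Gamma$. *MPCC-SPCQ* holds if MPCC-PCQ holds and every mixed matrix has full row rank or full column rank.

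Thus, under MPCC-SPCQ, a mixed matrix with a nonzero null vector has full row rank.

### 3.2 Consequences of the Constraint Qualifications

**Lemma 3.3.** *MPCC-PCQ and MPCC-SPCQ are persistent.*

*Proof.* For $\tilde y\in D$ near $y^*$ we have $S(\tilde y)\supseteq S^*$. So every set $S$ admissible at $\tilde y$ is admissible at $y^*$, with the same $S^+$.

Suppose that a sequence of systems converging to the given one violates MPCC-PCQ. Along a subsequence, the violating set $S$ is constant, and unit abnormal multipliers and unit null vectors converge. The limits violate MPCC-PCQ at $y^*$. For mixed matrices, fix $S$ and $\Gamma$ along a subsequence, let $\theta$ converge, and use that rank deficiency is a closed condition. ∎

The next lemma follows from Gfrerer's first order criterion [6]. We include the standard penalty argument.

**Lemma 3.4.** *Under MPCC-PCQ there is $\kappa$ such that $\operatorname{dist}(y,\mathcal F)\le\kappa\|F(y)\|$ for all $y\in D$ near $y^*$.*

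*Proof.* Otherwise there are $y_k\to y^*$ in $D$ with $\operatorname{dist}(y_k,\mathcal F)>k\|F(y_k)\|$. Put $\tau_k=\|y_k-y^*\|>0$. Then $F(y_k)=o(\tau_k)$, and we may assume that $(y_k-y^*)/\tau_k\to d\in L\setminus\{0\}$.

Let $S=S^*\cup\operatorname{supp}d$. For every admissible $S'\supseteq S$, the matrix $K_{S'}$ has a nonzero null vector, so $S'$ has no abnormal multiplier. By compactness there is $\gamma>0$ with the following property: for every such $S'$ and every unit vector $\lambda$, some

$$
e\in\{\pm e_j:j\in S'\}\cup\{e_j:j\in (S')^+\}
$$

satisfies $\lambda^TKe\le-2\gamma$.

Let $\hat y_k$ minimize $\|F(y)\|+\gamma\|y-y_k\|$ over the intersection of $D$ with a small closed ball around $y^*$. Then $\|\hat y_k-y_k\|\le\|F(y_k)\|/\gamma=o(\tau_k)$. For large $k$, the point $\hat y_k$ is therefore infeasible, lies in the open ball, and has $S(\hat y_k)\supseteq S$.

Choose $e$ for $S'=S(\hat y_k)$ and $\lambda=F(\hat y_k)/\|F(\hat y_k)\|$. Small steps along $e$ stay in $D$, and the minimized function has directional derivative at most $-2\gamma+o(1)+\gamma<0$. This is a contradiction. ∎

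**Lemma 3.5.** *Under MPCC-SPCQ we have $R=\operatorname{conv}L$.*

*Proof.* The cone $R$ is convex and contains $L$. For $d\in R$ we use induction on the size of $P=\{k\in(S^*)^+:d_k>0\}$. If $d\notin L$, there is an index $i$ with $u_i,v_i\in P$.

Form the mixed matrix $M$ in which $S$ consists of $S^*$ and the $r$-coordinates in $P$, and

$$
\Gamma=\{k:u_k\in P\text{ or }v_k\in P\},\qquad \theta_k=\frac{d_{u_k}}{d_{u_k}+d_{v_k}}.
$$

The vector $d$ yields a nonzero null vector of $M$. Hence $M$ has full row rank, and $Mx=-K_{u_i}$ is solvable. Expanding the mixed columns gives $d'\in\ker K$, supported in $S^*\cup P$, with

$$
(d'_{u_i},d'_{v_i})\in(1,0)+\mathbb R\,(\theta_i,1-\theta_i).
$$

After subtracting a multiple of $d$, we have $(d'_{u_i},d'_{v_i})=(1-\theta_i)(1,-1)\ne0$. Thus the line $d+\mathbb Rd'$ meets $R$ in a compact segment containing $d$. Both endpoints have a smaller set $P$, so they lie in $\operatorname{conv}L$. ∎

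## 4 Kink Qualifications and MPCC Constraint Qualifications

We return to the counterpart of (I-NLP), for which

$$
K^T\lambda=\bigl((\partial_1\ell_\lambda)^T,\ \ q-\lambda_Z,\ \ q+\lambda_Z,\ \ \lambda_I\bigr). \tag{2}
$$

Patterns correspond bijectively to admissible sets through

$$
S=\{t\text{-coordinates}\}\cup\{u_i:\sigma_i=1\}\cup\{v_i:\sigma_i=-1\}\cup\{r_j:j\notin B\}.
$$

**Lemma 4.1.** *A pattern and its admissible set have the same singular and the same abnormal multipliers. Projection to the $t$-coordinates maps $\ker K_S$ isomorphically onto $\ker J(\sigma,B)$. The number of tight rows is $n+m-|S|$.*

*Proof.* The first claim follows from (2).

For a vector $d$ supported in $S$, put $\delta z=\delta u-\delta v$. Then $\delta z_{\alpha(\sigma)}=0$ and $\delta u+\delta v=\Sigma\delta z$. The switching rows of $Kd=0$ determine $\delta z$ from $\delta t$, and the inequality rows outside $B$ determine $\delta r$. By Lemma 2.3(i), the remaining requirements are exactly $J\delta t=0$.

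The last claim follows from $|S|=n+s-|\alpha(\sigma)|+m_2-|B|$. ∎

For the pattern $(\sigma^*,\mathcal A)$, this lemma and Motzkin's theorem give the two equivalences of [9]. Using all patterns gives the following results.

**Theorem 4.2 (PKQ $\Leftrightarrow$ MPCC-PCQ).** *At corresponding points, PKQ for (I-NLP), PKQ for (E-NLP), MPCC-PCQ for (I-MPCC) and MPCC-PCQ for (E-MPCC) are equivalent.*

*Proof.* Apply Lemma 4.1 to both abs-normal NLPs and use Theorem 2.7. ∎

**Theorem 4.3 (SPKQ $\Leftrightarrow$ MPCC-SPCQ).** *Let $m_1\le n$. Then SPKQ for (I-NLP) is equivalent to MPCC-SPCQ for (I-MPCC). The same holds for (E-NLP) and (E-MPCC).*

*Proof.* By (2), inequality (1) says that $\lambda^TK_{u_i}$ and $\lambda^TK_{v_i}$ have a positive product. Equivalently, no convex combination of these two numbers vanishes. By Lemma 4.1, the requirement that SPKQ adds to PKQ is therefore:

$(*)$ Every mixed matrix with $|\Gamma|=1$ and at least $m$ columns has full row rank.

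MPCC-SPCQ implies $(*)$. Conversely, assume $(*)$ and consider any mixed matrix.

Suppose first that it is square. Its determinant is affine in each $\theta_i$. By $(*)$, it has no zero on any edge of the cube $[0,1]^\Gamma$, so it has the same strict sign at all vertices. Every value on the cube is a convex combination of the vertex values, and is thus nonzero.

If the matrix has fewer than $m$ columns, enlarge $\Gamma$ and add $r$-coordinates to $S$ until it is square. This is possible because one can reach $n+s+m_2\ge m$ columns. Hence the original matrix has full column rank.

If it has more than $m$ columns, remove indices from $\Gamma$ until it is square or $|\Gamma|=1$. The resulting matrix has full row rank, and so has the original one.

Finally, (E-NLP) has $m_1+m_2\le n+m_2$ equations, so the same argument applies to it. ∎

**Remark 4.4.** If $m_1>n$, every maximal admissible set has $|S|<m$ and $S^+=\emptyset$, and hence an abnormal multiplier. PKQ then forces $L=\{0\}$. Under PKQ, the assumption $m_1\le n$ therefore excludes only isolated feasible points.

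## 5 Optimality Conditions

### 5.1 First Order Optimality Conditions

**Definition 5.1 (Stationarity, see [9, 14]).** The point $t^*$ is *weakly stationary* if there is $\lambda$ with $\lambda_I\ge0$, $(\lambda_I)_j=0$ for $j\notin\mathcal A$, and

$$
\partial_1(f+\ell_\lambda)=0,\qquad [\partial_2(f+\ell_\lambda)]_i=\sigma_i^*(\lambda_Z)_i\quad(i\notin\alpha).
$$

It is *kink stationary* if $\lambda$ can be chosen so that also $[\partial_2(f+\ell_\lambda)]_i\ge|(\lambda_Z)_i|$ for $i\in\alpha$.

For (P), put $\mu=\nabla\varphi+K^T\lambda$. The point $y^*$ is *S-stationary* if some $\lambda$ gives $\mu=0$ on $S^*$ and $\mu\ge0$ on $(S^*)^+$. For *weak stationarity* the signs are imposed only on the $r$-coordinates.

For counterpart problems these notions agree, with the same multipliers. This was shown in [9] for kink stationarity, and follows in general from (2) with $f+\ell_\lambda$ in place of $\ell_\lambda$.

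We consider four properties of a system.

- **(EB)** For (I-NLP): near $t^*$, the distance from $t$ to the set of feasible $t$ is at most a constant times $\|g(t)\|+\|\min(h(t),0)\|$. For (P): the conclusion of Lemma 3.4 holds.
- **(AB)** Abadie's condition holds. For (I-NLP): every $\delta t$ with $g'(t^*;\delta t)=0$ and $h_{\mathcal A}'(t^*;\delta t)\ge0$ is tangent to the set of feasible $t$. For (P): every $d\in L$ is tangent to $\mathcal F$.
- **(WS)** Whenever the point locally minimizes a linear function of $t$, it is weakly stationary.
- **(SS)** Whenever the point locally minimizes a $C^1$ objective $f(t,|z|)$, respectively $\varphi$, it is kink stationary, respectively S-stationary.

In the slack formulations, $(t,w)$ takes the place of $t$.

The two linearized cones in (AB) are related as follows. Given $\delta t$, solve the triangular system

$$
\delta z=\partial_1c_Z\delta t+\partial_2c_Z\delta\zeta,\qquad \delta\zeta_i=\begin{cases}|\delta z_i|,&i\in\alpha,\\ \sigma_i^*\delta z_i,&i\notin\alpha,\end{cases}
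$$

and put

$$
d=\Bigl(\delta t,\ \tfrac12(\delta\zeta+\delta z),\ \tfrac12(\delta\zeta-\delta z),\ \partial_1c_I\delta t+\partial_2c_I\delta\zeta\Bigr). \tag{3}
$$

By the chain rule, $\delta t\mapsto d$ maps the linearized cone of (I-NLP) bijectively onto $L$; compare [10].

Both necessity proofs below use an affine *model system*. Given a pattern, a matrix $X\in\mathbb R^{m\times n}$ and $\varepsilon>0$, set

$$
\hat z=z^*+\varepsilon(\sigma-\sigma^*),\qquad \hat r=h(t^*)+\varepsilon\sum_{j\in\mathcal A\setminus B}e_j,
$$

$$
\hat c(t,\zeta)=(0,\hat r,\hat z)+X(t-t^*)+\partial_2c\,(\zeta-|\hat z|). \tag{4}
$$

This system is in abs-normal form. The point $(t^*,\hat z)$ is feasible, with signature $\sigma$ and active set $B$. The system is $O(\varepsilon+\|X-\partial_1c\|)$-close to the given one.

**Theorem 5.2 (Characterization of PKQ).** *Choose any of the formulations (I-NLP), (E-NLP), (I-MPCC), (E-MPCC), and any of the properties (EB), (AB), (WS). The property holds persistently for the chosen formulation if and only if PKQ holds for (I-NLP).*

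*Proof.* By Theorem 4.2 it suffices to treat (I-NLP) and (I-MPCC), since the result can then be applied to (E-NLP).

*Sufficiency.* By Lemmas 3.3 and 3.4, all sufficiently close MPCCs satisfy (EB). They include the counterparts of all sufficiently close abs-normal NLPs. For these, evaluating the bound at $y=(t,[z(t)]^+,[z(t)]^-,\max(h(t),0))$ gives (EB) for the NLP.

In either class, applying (EB) along rays gives (AB). Under (AB), local minimality for a linear function of $t$ implies $\varphi'd\ge0$ on $L$, where we use (3) for the NLP. The cone $L$ contains the polyhedral cone of those $d\in R$ that vanish on all degenerate pairs $u_i,v_i$. Farkas' lemma on this cone gives (WS).

*Necessity.* Suppose that a pattern has an abnormal multiplier $\lambda$ and that $J(\sigma,B)\delta t=0$ for some $\delta t\ne0$. Let $S$ be its admissible set. Take (4) with $X=\partial_1c$ and add $\|t-t^*\|^2\bar\lambda$. This changes neither the triangular structure nor the values and first derivatives at the point. With $\hat y$ corresponding to $(t^*,\hat z)$, the counterpart has

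$$
\tilde F(y)=K(y-\hat y)+\|t-t^*\|^2\lambda .
$$

For $y\in D$ near $\hat y$ we have $y-\hat y\in D_S$. Since $\lambda$ is abnormal,

$$
\lambda^T\tilde F(y)\ge\|\lambda\|^2\|t-t^*\|^2 .
$$

Nearby feasible points thus have $t=t^*$, and $t$ determines the other variables. So $\hat y$ is isolated, and it locally minimizes $\varphi=-\delta t^Tt$.

By Lemma 4.1, $\delta t$ extends to some $d\in\ker K$ supported in $S$. Weak stationarity would give $\varphi'd=\mu^Td=0$, whereas $\varphi'd=-\|\delta t\|^2$. Hence (WS) fails for arbitrarily close systems in both classes, and so do (AB) and (EB). ∎

The theorem applies equally to every property that follows from (EB) and implies (WS). Examples are the Guignard conditions of [10], and M-stationarity [15] or linearized B-stationarity of all local minimizers. Strong stationarity has a different threshold.

**Theorem 5.3 (Characterization of SPKQ).** *For $m_1\le n$ the following are equivalent.*

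(a) *SPKQ holds for (I-NLP).*

(b) *(SS) holds persistently for (I-MPCC).*

(c) *(SS) holds persistently for (I-NLP).*

*Proof.* (a)$\Rightarrow$(b). By Theorem 4.3 and Lemma 3.3, every sufficiently close MPCC satisfies MPCC-SPCQ. At a local minimizer, Lemma 3.4 gives $\varphi'd\ge0$ on $L$, and Lemma 3.5 extends this to $R$. Farkas' lemma yields S-stationarity.

(b)$\Rightarrow$(c). Apply (b) to the counterparts of close abs-normal NLPs.

(c)$\Rightarrow$(a). PKQ holds by Theorem 5.2. Suppose that (1) fails for a pattern with at most $n+1$ tight rows and an index $i\in\alpha(\sigma)$. Put the row of $z_i$ last. By Lemma 2.3 we can write

$$
J=\begin{bmatrix}J_0\\a^T\end{bmatrix},\qquad b^i=\begin{bmatrix}b_0\\0\end{bmatrix},
$$

and there is $(\nu_0,\nu_i)\ne0$ with $J_0^T\nu_0+\nu_ia=0$ and $|\nu_0^Tb_0|\le|\nu_i|$.

*Step 1: perturbing the Jacobian.* We claim that after an arbitrarily small change of $J$ there is $\rho$ such that

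$$
J_0\text{ has full row rank},\qquad a=J_0^T\rho,\qquad|\rho^Tb_0|<1. \tag{5}
$$

If $\nu_i\neq0$, put $\rho_0=-\nu_0/\nu_i$. If $\nu_i=0$, then $\nu_0\ne0$, $J_0^T\nu_0=0$ and $\nu_0^Tb_0=0$. In that case replace $J_0$ by $J_0+\delta\nu_0a^T$ with small $\delta>0$, and put $\rho_0=\nu_0/(\delta\|\nu_0\|^2)$. In both cases we now have $a=J_0^T\rho_0$ and $|\rho_0^Tb_0|\le1$.

Put $\rho=(1-\delta')\rho_0$ with small $\delta'>0$. Since $J_0$ has at most $n$ rows, we can replace it by an arbitrarily close matrix $J_0'$ of full row rank. Replace $a$ by $(J_0')^T\rho$. This proves the claim.

By Lemma 2.3(ii), the new $J$ is the Jacobian of a model system (4) with $X$ arbitrarily close to $\partial_1c$ and with unchanged vectors $b^k$. We work with this system from now on.

*Step 2: a local minimizer.* Define the affine function

$$
\pi(t,\zeta)=\sum_{j\in B}(\hat c_I)_j(t,\zeta)+\sum_{k\in\alpha(\sigma)\setminus\{i\}}\zeta_k .
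$$

At feasible points all its summands are nonnegative. For feasible $(t,z)$ near $(t^*,\hat z)$, Lemma 2.3(i) gives

$$
J(t-t^*)+\sum_{k\in\alpha(\sigma)}|z_k|\,b^k=\bigl(0,\ \hat c_B(t,|z|),\ z_{\alpha(\sigma)}\bigr).
$$

Multiplication by $(-\rho^T,1)$ removes the first term. Hence there is a constant $C$ such that

$$
\bigl|\,z_i+(\rho^Tb_0)|z_i|\,\bigr|\le C\,\pi(t,|z|).
$$

By (5), this gives $|z_i|\le N\pi(t,|z|)$ with $N=C/(1-|\rho^Tb_0|)$. Therefore $(t^*,\hat z)$ is a local minimizer of $f=N\pi-\zeta_i$, with value zero.

*Step 3: failure of kink stationarity.* Solve $J_0\delta t=-b_0$, and determine $\delta z$ and $\delta\zeta$ as in Lemma 2.3(i) with $\eta=e_i$. In the direction $(\delta t,\delta\zeta)$, all tight rows other than that of $z_i$ have derivative zero. Thus $f$ has derivative $-1$, and $\delta z_k=\delta\zeta_k=0$ for $k\in\alpha(\sigma)\setminus\{i\}$. Moreover,

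$$
|\delta z_i|=|a^T\delta t|=|\rho^Tb_0|<1=\delta\zeta_i .
$$

A kink stationarity multiplier $\lambda$ would now give

$$
-1+\lambda_Z^T\delta z=(f+\ell_\lambda)'(\delta t,\delta\zeta)=\partial_2(f+\ell_\lambda)\,\delta\zeta\ \ge\ \lambda_Z^T\delta z .
$$

This is impossible. So (SS) fails for arbitrarily close systems, contradicting (c). ∎

In [9] the objective depends on $t$ only. An objective $f(t,|z|)$ is brought into that form by *appending* a variable $t_0$ and the equation $f(t,|z|)-t_0=0$. In every singular multiplier the new equation has coefficient zero, and $\delta t_0$ is determined by the other variables. Hence appending does not affect LIKQ, IDKQ, PKQ or SPKQ.

**Corollary 5.4 (Weakest Persistent Conditions).** *PKQ and SPKQ (the latter for $m_1\le n$) are persistent. Let $\mathcal Q$ be any persistent condition on abs-normal systems.*

(i) *If $\mathcal Q$ implies (WS), then it implies PKQ.*

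(ii) *If $\mathcal Q$ implies (SS), then it implies SPKQ whenever $m_1\le n$.*

(iii) *The conclusion of (ii) also holds if $\mathcal Q$ is preserved by appending and implies kink stationarity of local minimizers for all $C^1$ objectives $f(t)$.*

*Proof.* Persistence follows from Lemma 3.3 and Theorems 4.2 and 4.3. Parts (i) and (ii) follow from Theorems 5.2 and 5.3.

For (iii), append $t_0$ and use it as the objective. The new equation has multiplier one, so kink stationarity of the new problem is kink stationarity for $f(t,|z|)$. Hence $\mathcal Q$ implies (SS). ∎

The characterizations also apply to MPCCs that are not given as counterparts. Consider the $C^1$ constraints

$$
g_0(t)=0,\qquad h_0(t)\ge0,\qquad 0\le G(t)\perp H(t)\ge0 \tag{6}
$$

with $p$ equations and $s$ pairs. An *active family* consists of the gradients of all components of $g_0$, of some active components of $h_0$, and of one or two active functions from each pair $G_i,H_i$. A pair is *double* if both its gradients belong to the family.

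**Corollary 5.5 (General MPCCs).** *Allow all functions in (6) to be perturbed.*

(i) *MPCC-ACQ holds persistently if and only if weak stationarity of local minimizers does. This is the case if and only if every active family spans $\mathbb R^n$ whenever it has a nontrivial linear dependence with nonnegative coefficients on the inequalities and double pairs.*

(ii) *Let $p+s\le n$. S-stationarity of local minimizers holds persistently if and only if the condition in (i) holds and, in every nontrivial dependence of an active family with at most $n+1$ members, the two coefficients of each double pair have a positive product.*

*Proof.* Write (6) in abs-normal form with $c_E=(g_0,\ G+H-\zeta)$, $c_I=h_0$ and $c_Z=G-H$. Patterns correspond to active families, and $J(\sigma,B)$ arises from the family by invertible row operations. In $-\partial_1\ell_\lambda$, the coefficients of $h_0'$, $G'$ and $H'$ are $\lambda_I$, $q-\lambda_Z$ and $q+\lambda_Z$. So the stated conditions are PKQ and SPKQ, and the stationarity notions agree. Also, (AB) is MPCC-ACQ because $G+H-|G-H|=2\min(G,H)$. Sufficiency follows from Theorems 5.2 and 5.3.

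The counterexamples in those theorems have the form $\psi(t)+\partial_2c\,\zeta$, so they again represent close systems of type (6). In the affine objective of Step 2, replace $\zeta$ by the perturbed $G+H$. This adds a linear combination of equality constraints, which affects neither minimality nor the existence of multipliers. ∎

### 5.2 Second Order Conditions

Let $f$ and $c$ be $C^2$. Denote by $\Lambda$ the set of kink stationarity multipliers, which is also the set of S-multipliers of (I-MPCC). A direction $d\in L$, or the corresponding $\delta t$ in (3), is *critical* if $\varphi'd\le0$. The substitution $\zeta=u+v$ is linear, so the Hessian forms of the two problems agree:

$$
Q(\lambda,d):=d^T\nabla^2(\varphi+\lambda^TF)\,d=\begin{bmatrix}\delta t\\\delta\zeta\end{bmatrix}^T\nabla^2(f+\ell_\lambda)\begin{bmatrix}\delta t\\\delta\zeta\end{bmatrix}.
$$

The next theorem is therefore a statement about both (I-NLP) and (I-MPCC).

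**Theorem 5.6 (No-Gap Second Order Conditions).** *Let $m_1\le n$ and let SPKQ hold.*

(i) *If $t^*$ is a local minimizer, then $\Lambda\ne\emptyset$, and for every critical $d$ some $\lambda\in\Lambda$ satisfies $Q(\lambda,d)\ge0$.*

(ii) *The growth condition $f(t,|z|)\ge f(t^*,|z^*|)+\varepsilon\|t-t^*\|^2$ holds for some $\varepsilon>0$ at all nearby feasible points if and only if $\Lambda\neq\emptyset$ and for every critical $d\ne0$ some $\lambda\in\Lambda$ satisfies $Q(\lambda,d)>0$.*

*Proof.* (i) Theorem 5.3 gives $\Lambda\ne\emptyset$. Let $d\ne0$ be critical and put $S=S^*\cup\operatorname{supp}d$. For $\lambda\in\Lambda$, the number $\varphi'd=\mu^Td$ is a sum of nonnegative terms. So $\varphi'd=0$, and $\mu$ vanishes on $S$. Hence

$$
\Lambda\subseteq\Lambda_S:=\{\lambda:\ \mu=0\text{ on }S,\ \mu\ge0\text{ on }S^+\}.
$$

In fact equality holds. If $S\setminus S^*$ contains a $u$- or $v$-coordinate, then $K_S$ is a mixed matrix with a nonzero null vector. It has full row rank, so $\Lambda_S$ has at most one element. Otherwise $S\cup S^+=S^*\cup(S^*)^+$, which gives $\Lambda_S\subseteq\Lambda$ directly.

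Consider the linear program

$$
\min_\omega\ \varphi'\omega\quad\text{s.t.}\quad K\omega=-F''(d,d),\quad \omega\in C_S. \tag{7}
$$

By MPCC-PCQ, $S$ has no abnormal multiplier. The polyhedral cone $KC_S$ is therefore all of $\mathbb R^m$, and (7) is feasible. Its dual maximizes $\lambda^TF''(d,d)$ over $\Lambda_S=\Lambda\neq\emptyset$. Both optima are thus attained, and they are equal.

Choose an optimal $\omega$ with the fewest positive entries in $S^+$. We claim that $\omega\in D_S$. Otherwise $\omega_{u_i},\omega_{v_i}>0$ for a pair in $S^+$. The mixed matrix $[K_S,K_{v_i}]$ has a nonzero null vector coming from $d$, so it has full row rank. Hence there is $\omega'\in\ker K$, supported in $S\cup\{u_i,v_i\}$, with $\omega'_{u_i}=1$.

Small steps from $\omega$ along $\pm\omega'$ are feasible in (7), so $\varphi'\omega'=0$. Moving along $-\omega'$ until one of the two entries vanishes gives an optimal solution with fewer positive entries in $S^+$. This proves the claim.

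Consequently $y_\tau=y^*+\tau d+\frac12\tau^2\omega$ lies in $D$ for small $\tau>0$, and $F(y_\tau)=o(\tau^2)$. Lemma 3.4 provides feasible points within $o(\tau^2)$ of $y_\tau$. Local minimality and duality give, for a dual solution $\lambda\in\Lambda$,

$$
0\le\varphi'\omega+\varphi''(d,d)=Q(\lambda,d).
$$

(ii) If the growth condition holds, apply (i) to $f-\varepsilon\|t-t^*\|^2$. This objective has the same multipliers and critical directions. For critical $d\ne0$ we obtain $\lambda\in\Lambda$ with $Q(\lambda,d)\ge2\varepsilon\|\delta t\|^2$, and $\delta t\ne0$ by (3).

The converse is the usual argument, compare [14, Theorem 7]. If growth fails, there are feasible $y_k\to y^*$ with $\tau_k=\|y_k-y^*\|>0$ and $\varphi(y_k)-\varphi(y^*)\le\tau_k^2/k$. A subsequence of $(y_k-y^*)/\tau_k$ converges to a critical $d\ne0$. Choose $\lambda\in\Lambda$ with $Q(\lambda,d)>0$. Since $F(y_k)=0$,

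$$
\varphi(y_k)-\varphi(y^*)=\mu^T(y_k-y^*)+\tfrac12\tau_k^2Q(\lambda,d)+o(\tau_k^2).
$$

The first term is nonnegative because $y_k-y^*\in D_{S^*}$. This is a contradiction. ∎

Under LIKQ the multiplier is unique. If strict complementarity and strict normal growth hold as well, the critical directions $\delta t$ form $\ker J_{\rm abs}$. Theorem 5.6 then gives the reduced Hessian conditions of [9].

**Example 5.7.** Minimize $|t_1|+|t_2|+\frac12t_2-\beta t_3^2$ subject to $|t_1|-|t_2|+t_3^2=0$, with $z=(t_1,t_2)$ and $t^*=0$. As in Example 2.6(a), SPKQ holds and IDKQ fails. The singular multipliers do not vanish on the degenerate pairs, so partial MPEC-LICQ fails too.

The set $\Lambda$ is given by $\lambda_Z=(0,-\frac12)$ and $\lambda_E\in[-1,\frac12]$. The critical directions form the $t_3$-axis, where $Q=2(\lambda_E-\beta)\delta t_3^2$. By Theorem 5.6, quadratic growth holds exactly for $\beta<\frac12$, and the origin is not a local minimizer for $\beta>\frac12$.

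The value $\lambda_E=\frac32$ gives a directional M-multiplier in the critical directions. The second order necessary condition with M-multipliers therefore does not rule out $\frac12<\beta\le\frac32$.

## 6 Conclusions and Outlook

The correspondence of [9] between kink qualifications and MPCC constraint qualifications extends to the weakest persistent conditions. PKQ is the common threshold for all properties between an error bound and weak stationarity, in all four formulations. For $m_1\le n$, SPKQ is the threshold for strong stationarity, and it already suffices for no-gap second order conditions.

Both conditions are finite, but their definitions involve $3^{|\alpha|}2^{|\mathcal A|}$ patterns, and we have not given an efficient test. Where SPKQ is known to hold, first order optimality can be checked by a single linear program. It would be useful to know whether active signature methods retain their convergence properties when LIKQ is replaced by SPKQ.
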